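\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}

\begin{document}

\title{A Note on the Discussion of ``Model Confidence Bounds for Variable
Selection'' by Hannes Leeb, Benedikt M. P\"{o}tscher, and Danijel Kivaranovic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

In their instructive discussion of \citet{Li19}, \citet{LPK19} show that the
model confidence set (MCS) proposed in that paper has minimal coverage
probability tending to zero whenever the model selector is consistent and its
bootstrap is valid. This is their Proposition~2. We give a shorter proof, which
uses only Markov's inequality and Fatou's lemma. It also yields a finite-sample
bound and dispenses with their boundedness condition on the design. The notation
follows these two papers. [Thus $Y\sim N(X\theta,\sigma^{2}I_{n})$, where $X$ is
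a nonstochastic $n\times p$ matrix of rank $p\geq 1$. A model is a subset of
$\{1,\ldots,p\}$, the true model is $m^{\ast}(\theta)=\{j:\theta_{j}\neq 0\}$,
and $\hat{m}$ is the selected model. Probabilities are denoted by
$P_{n,\theta,\sigma^{2}}$, or by $P$ when the indices are clear.]

We begin with the construction of the MCS. The bootstrap models
$\hat{m}^{(1)},\ldots,\hat{m}^{(B)}$ have a common conditional distribution given
$Y$, which is determined by the data and so does not involve $\theta$. For
$m_{1}\subseteq m_{2}$, let $r(m_{1},m_{2})$ stand for either of
\begin{align*}
\tilde{r}(m_{1},m_{2})&=P(m_{1}\subseteq\hat{m}^{(1)}\subseteq m_{2}\mid Y),\\
\hat{r}(m_{1},m_{2})&=B^{-1}\sum\nolimits_{b=1}^{B}
I(m_{1}\subseteq\hat{m}^{(b)}\subseteq m_{2}).
\end{align*}
Fix $0<\alpha<1$. For each width $|m_{2}|-|m_{1}|=0,\ldots,p$, the program of
\citet[Section 2.3]{Li19} finds a pair that maximizes $r$. Among these pairs it
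returns the narrowest one with $r\geq 1-\alpha$. We call the output
$(m_{L},m_{U})$, so that the MCS is
$\mathcal{C}=\{m:m_{L}\subseteq m\subseteq m_{U}\}$. [Ties may be broken in any
measurable way. In \citet{LPK19} the output is written
$(\tilde{m}_{L},\tilde{m}_{U})$ if $r=\tilde{r}$, and
$(\hat{m}_{L},\hat{m}_{U})$ if $r=\hat{r}$. Our statements cover both cases, and
$B$ may depend on $n$ in any way.] The consistency and validity assumptions at a
point $(\theta,\sigma^{2})$ read
\[
\text{(A.1)}\quad P_{n,\theta,\sigma^{2}}(\hat{m}\neq m^{\ast}(\theta))=o(1),
\qquad
\text{(A.2)}\quad P_{n,\theta,\sigma^{2}}(\hat{m}^{(1)}\neq\hat{m})=o(1).
\]
Our first result needs neither of them. It controls the entire MCS through a
single bootstrap draw. Throughout, we put $c=\min(\alpha,1/2)$.

\begin{proposition}
\label{p1}
For all $n$, $\theta$, $\sigma^{2}$, and every nonrandom model $m$,
\begin{equation}
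P_{n,\theta,\sigma^{2}}(\mathcal{C}\neq\{m\})\;\leq\;
c^{-1}P_{n,\theta,\sigma^{2}}(\hat{m}^{(1)}\neq m).
\label{one_draw}
\end{equation}
\end{proposition}

\begin{proof}
Suppose $r(m,m)>1-c$. Then $r(m,m)$ exceeds $1/2$, so $(m,m)$ is the only
maximizer of width zero, because $\sum_{m'}r(m',m')=1$. It also exceeds
$1-\alpha$, so the program returns $(m,m)$. Hence $\mathcal{C}\neq\{m\}$ implies
$1-r(m,m)\geq c$. For either choice of $r$, the nonnegative variable $1-r(m,m)$
has expectation $P(\hat{m}^{(1)}\neq m)$, and Markov's inequality gives
(\ref{one_draw}).
\end{proof}

Taking $m=m^{\ast}(\theta)$ in (\ref{one_draw}) shows that
$P(m_{L}=m_{U}=\hat{m}=m^{\ast}(\theta))\rightarrow 1$ under (A.1) and (A.2),
which is Proposition~1 of \citet{LPK19}. For the main result we take
$m=\emptyset$ instead and, \emph{keeping the sample size fixed}, let $\theta$
tend to zero.

\begin{proposition}
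\label{p2}
Let $\sigma^{2}\in(0,\infty)$.

(a) For every $n$,
\begin{equation}
\inf_{\theta\in\mathbb{R}^{p}}
P_{n,\theta,\sigma^{2}}(m_{L}\subseteq m^{\ast}(\theta)\subseteq m_{U})
\;\leq\; c^{-1}P_{n,0,\sigma^{2}}(\hat{m}^{(1)}\neq\emptyset).
\label{inf_coverage}
\end{equation}

(b) If (A.1) and (A.2) hold at $(0,\sigma^{2})$, the infimum in
(\ref{inf_coverage}) tends to zero as $n\rightarrow\infty$. If $\hat{m}$ is put
in place of both $m_{L}$ and $m_{U}$, then (A.1) at $(0,\sigma^{2})$ suffices for
this conclusion.
\end{proposition}

\begin{proof}
(a) Let $f_{\theta}$ be the $N(X\theta,\sigma^{2}I_{n})$ density, and let
$k(y)=P(\hat{m}^{(1)}=\emptyset\mid Y=y)$, which does not depend on $\theta$. If
$\theta\neq 0$, the set $\{\emptyset\}$ does not contain $m^{\ast}(\theta)$. By
(\ref{one_draw}) with $m=\emptyset$, the infimum is therefore at most
$c^{-1}(1-\int kf_{\theta})$ for every $\theta\neq 0$. As $\theta\rightarrow 0$
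we have $f_{\theta}\rightarrow f_{0}$ pointwise, so Fatou's lemma gives
\[
\liminf_{\theta\rightarrow 0}\int kf_{\theta}\;\geq\;\int kf_{0}
\;=\;P_{n,0,\sigma^{2}}(\hat{m}^{(1)}=\emptyset).
\]
This proves (\ref{inf_coverage}).

(b) At $\theta=0$, (A.1) and (A.2) give
\[
P(\hat{m}^{(1)}\neq\emptyset)\leq
P(\hat{m}\neq\emptyset)+P(\hat{m}^{(1)}\neq\hat{m})=o(1).
\]
The second claim is the special case $r=\hat{r}$, $B=1$,
$\hat{m}^{(1)}=\hat{m}$, in which (A.2) is automatic and $m_{L}=m_{U}=\hat{m}$.
\end{proof}

Part (b) contains all the assertions of Proposition~2 in \citet{LPK19}, where
(A.1) and (A.2) are assumed at every parameter point and $X^{\prime}X/n$ is
assumed to be bounded. Their proof, the only earlier one known to us, has two
stages. The first shows that the MCS collapses to a single model. It treats the
exact bootstrap, fixed $B$, and divergent $B$ separately, and reaches general $B$
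through subsequences. The second carries the collapse over to a sequence of local
alternatives, by means of a joint probability space for the data and the
bootstrap sample and two contiguity lemmas quoted from earlier work. Above,
inequality (\ref{one_draw}) replaces all the cases of the first stage. It also
removes the bootstrap sample from the problem before the parameter is moved, so
that the second stage reduces to a limit of integrals over $\mathbb{R}^{n}$.

The underlying ideas have a long history. That the MCS collapses, and that this
destroys coverage at nearby parameters, is the insight of \citet{LPK19}. For
confidence sets based on consistent model selection or sparse estimators, related
findings are in \citet{Kab95}, \citet{LP05}, and \citet{Poe09}; the last of these
also argues from the point $\theta=0$, using contiguity. Approaching a singular
parameter value at a fixed sample size is the device behind the impossibility
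theorems of \citet{GH87} and \citet{Duf97}; see also \citet{BS56} and
\citet{Don88}. Applying Markov's inequality to a fraction of bootstrap
replicates, whatever their number, is likewise a known step; a recent instance in
another problem is in \citet[Section S1.10]{PL26}. What this note adds is the
combination of these two devices for the MCS, and the resulting bound
(\ref{inf_coverage}).

\citet{LPK19} also remark that coverage fails at distance of order $n^{-1/2}$
from a vector with a zero coordinate. The passage to the limit in our proof does
not show this, but (\ref{one_draw}) does once Fatou's lemma is replaced by the
Cauchy--Schwarz inequality, in the manner of \citet{BL96}. Let (A.1) and (A.2)
hold at $(\theta^{(0)},\sigma^{2})$, and put
$h(y)=P(\hat{m}^{(1)}\neq m^{\ast}(\theta^{(0)})\mid Y=y)$. Then
$\varepsilon_{n}=\int hf_{\theta^{(0)}}$ tends to zero. For every $\theta$ with
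$m^{\ast}(\theta)\neq m^{\ast}(\theta^{(0)})$, inequality (\ref{one_draw}) with
$m=m^{\ast}(\theta^{(0)})$ yields
\[
P_{n,\theta,\sigma^{2}}(m_{L}\subseteq m^{\ast}(\theta)\subseteq m_{U})
\leq\frac{1}{c}\int hf_{\theta}
\leq\frac{\sqrt{\varepsilon_{n}}}{c}
\exp\left(\frac{\Vert X(\theta-\theta^{(0)})\Vert^{2}}{2\sigma^{2}}\right).
\]
[The last step uses $h^{2}\leq h$ and
$\int f_{\theta}^{2}/f_{\theta^{(0)}}
=\exp(\Vert X(\theta-\theta^{(0)})\Vert^{2}/\sigma^{2})$, which follows by
completing the square.] If $X^{\prime}X/n$ is bounded and $\gamma>0$ is fixed, the
coverage probability hence tends to zero uniformly over all such $\theta$ with
$\Vert\theta-\theta^{(0)}\Vert\leq\gamma/\sqrt{n}$.

Normality enters the proof of Proposition~\ref{p2} only through the pointwise
convergence $f_{\theta}\rightarrow f_{0}$. The proposition therefore holds in any
dominated family whose densities are continuous in $\theta$ at zero. This
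includes the Gaussian model with stochastic regressors whose distribution does
not involve $\theta$, on treating $(Y,X)$ as the data. Since $p$ does not appear
in the constant $c$, it may also grow with $n$, provided (A.1) and (A.2) hold at
zero along that sequence. Finally, both propositions apply to the faster
Algorithm~2 of \citet{Li19}, which searches only among initial segments of the
ranking of the regressors by bootstrap selection frequency. [If
$\hat{r}(m,m)>1/2$, the regressors in $m$ have frequency above $1/2$ and all
others have frequency below $1/2$. Thus $(m,m)$ is among the pairs searched, and
the proof of Proposition~\ref{p1} is unchanged.]

The bound (\ref{inf_coverage}) remains valid for conservative selectors such as
minimum AIC, but its right-hand side then need not be small. The question raised
by \citet{LPK19}, whether the MCS can be justified for some selectors of that
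kind, is not settled by our argument.

\end{document}
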